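# On the Tuning of Prices in Nash Seeking with Stochastic State Dependent Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanif, Tembine, Assaad and Zeghlache apply sinusoidal Nash seeking to a priced power control game with fading. Their analysis is local and assumes weak interference. They remark that the prices might be tuned to place an equilibrium at the designer's optimum. We ask what this tuning does to the other equilibria and to stability. For every fading law and every level of interference, we show that fixed linear prices make a global maximizer of the nonconcave weighted sum rate the only Nash or correlated equilibrium. The projected sinusoidal algorithm approaches it from every initial point. We also give a sharp bound, independent of the channel, on the loss caused by mistuned prices. For goodput and outage payoffs we characterize the fading laws under which a charge proportional to (power)$^\alpha$, $\alpha\ge1$, can always make every equilibrium optimal. Under Nakagami-$m$ fading this is possible if and only if $\alpha\ge m$.

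**Key words.** Nash seeking, state dependent payoff, pricing, power control, global stability.

## 1. Introduction

Consider $N$ transmitters sharing a fading channel. Node $j$ selects a power $p_j$ without seeing the channel state, and observes only its realized rate minus a charge $\kappa_jp_j$. Hanif et al. [1], extending [2], let each node learn from these numbers by perturbing its power with a sinusoid. They study local stability of an equilibrium under diagonal dominance.

At the end of their Section 4 they suggest tuning $\kappa$ so that the equilibrium is a global optimizer for the designer, and caution that this fails in general. In the same place they propose goodput and outage as payoffs. Satisfying first order conditions at the optimum is easy. However, the priced game could have other equilibria, and the intended one could repel the algorithm. This leads to our question: *can fixed prices make the optimum the only outcome of learning, even when interference is strong?* Three lines of work bear on it.

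- **Interference prices.** The prices we use are Pigou's marginal damage taxes, developed for wireless networks by Huang, Berry and Honig [3]. Their global optimality result does not cover $\log(1+\mathrm{SINR})$. Shi, Berry and Honig [4] use convexity in the interference to show that welfare increases when one node moves at a time and prices are refreshed. Scutari et al. [5] allow damped simultaneous moves. These methods keep changing the prices and reach stationary points. With frozen prices, a stationary point is known to be *one* equilibrium [5, Proposition 2].

- **Steering an equilibrium.** Candogan et al. [6] obtain approximate optimality with linear prices in the high SINR regime. Chandak, Bistritz and Bambos [7] assume a strongly monotone game. Sandholm [8] uses variable prices and concave welfare. Without concavity, Pigouvian taxes can leave bad equilibria in place [9].

- **Learning in games.** Goodman [10] and Even-Dar, Mansour and Nadav [11] treat payoffs that are convex in the opponents' actions. They also require a weighted sum of payoffs to be concave. The sum rate is not concave, and maximizing it is NP-hard [12]. Our basic inequality is a smoothness inequality in the style of Roughgarden [13]. The link between smoothness and variational stability is observed in [14], and learning under variational stability is studied in [15].

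### 1.1. Contribution

Theorem 1 shows that concavity of the welfare is unnecessary. If prices are computed at any profile $q$ and frozen, every equilibrium is at least as good as $q$. This extends the one-node inequality of [4] to simultaneous deviations. For Shannon rates and optimal $q$, the equilibrium is unique. To our knowledge, this is the first exact guarantee for all equilibria under fixed linear prices that covers arbitrary interference networks.

Theorem 2 bounds the cost of wrong prices. Theorem 3 proves global convergence of the algorithm of [1], with a projection added. Theorem 4 settles the question for arbitrary bounded increasing functions of the SINR.

Proposition 1 shows that the tuning matters. Under Rayleigh fading, untuned prices can leave several equilibria however small the ratio of mean cross gain to mean direct gain.

### 1.2. Structure of the paper

Section 2 defines the game, the prices and the algorithm. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. The longer proofs are in the appendices.

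### 1.3. Notations

| Symbol | Meaning |
|---|---|
| $\mathcal A_j$, $\mathcal A$ | action interval of node $j$, and the product of these intervals |
| $g_{ij}$ | random gain from transmitter $i$ to receiver $j$ |
| $I_j$ | noise plus interference at receiver $j$ |
| $R_j$, $U_j$ | expected reward, and expected payoff after charges |
| $w_j$, $W$ | designer's weights and welfare |
| $\pi_j$, $\alpha$ | price and price exponent |
| $\Vert v\Vert^2$ | $\sum_jw_jv_j^2$ |

## 2. Problem Formulation and Proposed Prices

Each $\mathcal A_j\subset[0,\infty)$ is a compact interval of positive length. The state is a nonnegative random matrix $G=(g_{ij})$. For $\sigma^2>0$ and nondecreasing functions $f_j$, put
$$I_j=\sigma^2+\sum_{i\ne j}g_{ij}p_i,\qquad R_j(p)=\mathbb E f_j\Big(\frac{g_{jj}p_j}{I_j}\Big).$$
Given energy costs $c_j\ge0$, weights $w_j>0$ and an exponent $\alpha\ge1$, define
$$U_j(p)=R_j(p)-c_jp_j-\pi_jp_j^\alpha,\qquad W(p)=\sum_jw_j\big(R_j(p)-c_jp_j\big).$$
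A profile is *optimal* if it maximizes $W$ on $\mathcal A$.

A *Shannon network* has $f_j(\gamma)=\log(1+\gamma)$, $\alpha=1$, square integrable gains, and $\mathbb P(g_{jj}>0)>0$. The gains may be dependent. This is the game of [1] with unit bandwidth and total price $\kappa_j=c_j+\pi_j$.

**Definition 1 (Equilibria).** A random profile $p$, independent of the state, is a *correlated equilibrium* if
$$\mathbb EU_j(p)\ge\mathbb EU_j(\psi(p_j),p_{-j})$$
for every $j$ and every measurable $\psi:\mathcal A_j\to\mathcal A_j$. It is a *coarse correlated equilibrium* if this holds for constant $\psi$. Pure and mixed state-independent Nash equilibria belong to both classes.

**Definition 2 (Prices at a profile).** For $q\in\mathcal A$, set
$$\pi_j(q)=-\frac1{w_j}\sum_{i\ne j}w_i\xi_{ij},\qquad \xi_{ij}=\frac{\partial R_i}{\partial(p_j^\alpha)}(q).\tag{1}$$

In a Shannon network this reads
$$\pi_j(q)=\frac1{w_j}\sum_{i\ne j}w_i\,\mathbb E\Big[\frac{g_{ji}}{I_i(q)}-\frac{g_{ji}}{I_i(q)+g_{ii}q_i}\Big].$$
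Under Assumption A1 below, $(\xi_{ij})_{j\ne i}$ may be any subgradient, and one exists whenever all $q_j>0$. If none exists, nodes with $q_j=0$ receive an infinite price, meaning that they stay silent and leave the game. This is never needed in a Shannon network.

### 2.1. Learning algorithm

Let $\tilde r_{j,k}$ be the payoff realized under state $G_k$ and profile $p_k$, after charges. With step sizes $\lambda_k>0$ and $\hat k=\sum_{l\le k}\lambda_l$, node $j$ runs
$$
\begin{aligned}
p_{j,k}&=\hat p_{j,k}+b\sin(\Omega_j\hat k+\phi_j),\\
\hat p_{j,k+1}&=\operatorname{proj}_j\big[\hat p_{j,k}+\lambda_kzb\sin(\Omega_j\hat k+\phi_j)\,\tilde r_{j,k}\big].
\end{aligned}\tag{2}
$$
The frequencies $\Omega_j$ are positive and distinct. We take $z,b\in(0,1]$, with $2b$ less than the length of every $\mathcal A_j$. The projection is onto $\mathcal A_j$ shortened by $b$ at both ends, and $\hat p_j$ starts in that interval. The projection keeps the powers feasible and is our only addition to the recursion of [1].

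### 2.2. Interpretation of the proposed prices

Formula (1) charges each node along the tangent to the damage it causes. If rewards are convex in the interference, the tangent overstates the harm of raising power and understates the benefit of lowering it. A move that is privately profitable is then socially profitable. Theorem 1 shows that this accounting survives when all nodes move together.

## 3. Main results

We use the following assumptions.

**A1 (Convexity in the interference).** Each $R_j$ is continuous on $[0,\infty)^N$. For fixed $p_j$, it is a convex function of $(p_i^\alpha)_{i\ne j}$.

**A2 (Own concavity).** Each $U_j$ is $C^2$ on $\mathcal A$, with $\partial_j^2U_j\le-\mu<0$.

**A3 (States and learning rate).** One of the following holds.

- (a) The states are i.i.d., the realized payoffs have second moments bounded over $\mathcal A$, $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$.
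- (b) The states are stationary and ergodic, and $\lambda_k=1/k$. The supremum norm and Lipschitz constant on $\mathcal A$ of each realized payoff are integrable.

Every Shannon network satisfies A1, A2 and the integrability conditions in A3 (Appendix B.1).

### 3.1. Equilibria under tuned prices

**Theorem 1 (Tuned prices).** *Assume A1, fix $q\in\mathcal A$, and use the prices $\pi(q)$. Then*
$$\sum_jw_j\big[U_j(p)-U_j(q_j,p_{-j})\big]\le W(p)-W(q)\qquad\text{for all }p\in\mathcal A.\tag{3}$$
*Consequently:*

1. *Every coarse correlated equilibrium satisfies $\mathbb EW(p)\ge W(q)$.*
2. *If $q$ is optimal, it is a Nash equilibrium, and every coarse correlated equilibrium is concentrated on optimal profiles.*
3. *If $q$ is optimal and A2 holds, $q$ is the only correlated equilibrium.*

Part 3 holds even when $W$ has several maximizers. Part 1 is useful to a designer who knows none of them.

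**Corollary 1 (Repricing).** *In a Shannon network, let $q^{n+1}$ be any pure Nash equilibrium at the prices $\pi(q^n)$. Then $W(q^n)$ is nondecreasing, and every limit point of $(q^n)$ satisfies the first order conditions for maximizing $W$ on $\mathcal A$.*

*Proof.* Pure equilibria exist because the game is concave. By A2 and (3),
$$W(q^{n+1})-W(q^n)\ge\tfrac\mu2\Vert q^{n+1}-q^n\Vert^2.$$
Since $W$ is bounded, $q^{n+1}-q^n\to0$. Pass to the limit in the first order conditions for $q^{n+1}$, using $\partial_jW(q)=w_j(\partial_jR_j(q)-c_j-\pi_j(q))$. ∎

**Theorem 2 (Mistuned prices).** *In a Shannon network with all $c_j>0$, fix $q\in\mathcal A$ and let $\kappa_j^*=c_j+\pi_j(q)$. At any total prices $\kappa_j>0$, every correlated equilibrium satisfies*
$$\mathbb EW(p)\ge W(q)-\sum_jw_j\,d(\kappa_j^*/\kappa_j),\qquad d(s)=s-1-\log s.$$
*For every choice of the ratios $\kappa_j^*/\kappa_j$, some network attains equality with $q$ optimal.*

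The loss is of second order in the relative price error. The bound involves neither the gains nor the noise level.

**Corollary 2 (A universal price list).** *Fix $\ell>0$. Every Shannon network with positive costs admits total prices in $\{e^{n\ell}:n\in\mathbb Z\}$ at which all correlated equilibria have expected welfare at least $\max W-\frac{\ell^2}8\sum_jw_j$.*

*Proof.* Take $q$ optimal and $s_0=\ell/(e^\ell-1)$. Choose $\kappa_j$ in the list with $\kappa_j^*/\kappa_j\in[s_0,s_0e^\ell]$. With $u=\ell/2$, the convex function $d$ takes at both endpoints the value
$$(u\coth u-1)+\log\frac{\sinh u}u\le\frac{u^2}3+\frac{u^2}6=\frac{\ell^2}8.\qquad∎$$

With unit weights, restricting prices to powers of two therefore costs less than $0.09$ bit per link.

### 3.2. Global convergence of the algorithm

**Theorem 3 (Global convergence).** *Assume A1–A3 and use the prices $\pi(q)$. There is a constant $C$, independent of $z$, $b$ and the initial point, such that the iterates of (2) almost surely satisfy*
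$$\liminf_{n\to\infty}\frac{\sum_{k\le n}\lambda_kW(p_k)}{\sum_{k\le n}\lambda_k}\ge W(q)-C(z+b).$$
*If $q$ is optimal, then also*
$$\limsup_{k\to\infty}\Vert p_k-q\Vert\le C(z+b)\qquad\text{almost surely.}$$

The first bound holds even if $q$ is unstable and the iterates never settle.

### 3.3. Goodput and outage payoffs

Goodput is usually S-shaped in the SINR, and the indicator of no outage is a step. Neither is convex in the interference for a fixed state. Averaging over the state can restore convexity.

Let $X>0$ have a continuous distribution and a finite moment of some order greater than $\alpha$. An *$X$-network* is one in which:

- each $g_{jj}$ is distributed as a positive multiple of $X$ and is independent of $(g_{ij})_{i\ne j}$;
- each $f_j$ is bounded, nondecreasing and continuous at $0$.

The law of the cross gains is unrestricted.

**Theorem 4 (Exact condition on the fading law).** *Let $\alpha\ge1$ and $\Psi(t)=\mathbb P(X^\alpha\ge t)$.*

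1. *If $\Psi$ is convex on $(0,\infty)$, every $X$-network satisfies A1. Hence it has prices under which an optimum is a Nash equilibrium and all coarse correlated equilibria are optimal. These prices can be taken finite if that optimum has no silent node, or if $\alpha=1$ and the cross gains are integrable.*
2. *Otherwise, there is a two-link $X$-network in which no optimal profile is a Nash equilibrium, whatever the prices.*

Convexity of $\Psi$ is the $\alpha$-unimodality of Olshen and Savage [16].

**Corollary 3 (Price exponent and diversity order).** *Under Nakagami-$m$ fading, the first alternative holds exactly when $\alpha\ge m$.*

*Proof.* Here $X$ has a Gamma law of shape $m$. The density of $X^\alpha$ at $x^\alpha$ is proportional to $x^{m-\alpha}e^{-ax}$ for some $a>0$. This is nonincreasing exactly when $\alpha\ge m$. ∎

Linear prices thus suffice under Rayleigh fading for every increasing goodput curve. With two-branch diversity ($m=2$) they can fail, and quadratic prices suffice.

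## 4. Numerical Example: Wireless Networks with Interference

Both examples are Shannon networks with $N=2$ and $\sigma^2=w_j=1$. All values come from closed formulas.

**Strong interference.** Take direct gains $1$, cross gains $3$, $c_j=0.05$ and $\mathcal A_j=[0,20]$. At the prices below, the best response is $p_j=(1/\kappa_j-1-3p_i)^+$.

| Reference $q$ | $(\kappa_1,\kappa_2)$ | Pure equilibria | Their welfare |
|---|---|---|---|
| none | $(0.05,0.05)$ | $(4.75,4.75)$, $(19,0)$, $(0,19)$ | $0.067$, $2.046$, $2.046$ |
| $(1,1)$ | $(0.2,0.2)$ | $(1,1)$, $(4,0)$, $(0,4)$ | $0.346$, $1.409$, $1.409$ |
| $(4,0)$ | $(0.05,2.45)$ | $(19,0)$ | $2.046$ |

The profile $(1,1)$ is a stationary point of $W$. Its prices leave two other equilibria, and both are better than it, in agreement with Theorem 1. The profile $(19,0)$ is optimal because $R_1+R_2\le\log(1+p_1+p_2)$.

**Bursty interference.** With probability $0.9$, let the direct and cross gains be $1$ and $0$. Otherwise let them be $100$ and $200$. Take $c_j=0.1$ and $\mathcal A_j=[0,10]$.

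At the common price $\kappa=5+0.9/1.01$, both $(0.01,0)$ and $(0,0.01)$ are equilibria. Linear prices do not change the Jacobian of the game, so it is not strictly monotone or diagonally dominant on $\mathcal A$ at any prices.

Moreover $W(8,8)>2.35$, whereas silencing a link gives
$$W\le0.1\log100+\max_p\big(\log(1+p)-0.1p\big)<1.87.$$
Both links are therefore active at every optimum. Theorems 1 and 3 still give uniqueness and global convergence at the prices of an optimum.

In [1], diagonal dominance is inferred from the condition $\mathbb Eg_{jj}\ge\sum_{i\ne j}\mathbb Eg_{ij}$. No condition of this form is sufficient under Rayleigh fading.

**Proposition 1 (Weak mean interference is not enough).** *For every $\rho>0$ there is a two-link Shannon network with independent exponential gains, $\mathbb Eg_{ij}=\rho\,\mathbb Eg_{jj}$ for $i\neq j$, $c_j=w_j=1$ and $\pi=0$, that has at least three pure Nash equilibria. Strict diagonal dominance fails at one of them. The welfare gap between two of them can be made arbitrarily large.*

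## 5. Concluding remarks

**Work presented.** In the rate game of [1], the prices that support a welfare optimum also make it the unique equilibrium and make it globally attracting.

**Computing the prices.** Optimal prices are defined through an optimum, so the results do not evade the hardness in [12]. Corollary 1 guarantees only stationary points.

**Nonconcave payoffs.** Goodput and outage can violate A2, and we do not claim global convergence of (2) for them. Suppose the payoffs are $C^2$ and $q$ is an interior optimum with all $\partial_j^2W(q)<0$. Then (3) gives $w_j\partial_j^2U_j(q)\le\partial_j^2W(q)$, so Theorem 3 applies on a small box around $q$. Globally, summing (3) over time shows that no-regret learners attain optimal average welfare.

**Vector actions.** For $\alpha=1$, the proofs of (3) and of parts 1 and 2 of Theorem 1 apply unchanged to compact convex action sets with vector prices. They cover multicarrier and MIMO rates, since $Z\mapsto\log\det(Z+Q)-\log\det Z$ is convex on $Z\succ0$ for $Q\succeq0$ [17].

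## Appendix A. Proofs of the Theorems

### A.1. Tuned prices: proof of Theorem 1

Put $\Delta_i=p_i^\alpha-q_i^\alpha$. By A1,
$$R_j(q_j,p_{-j})\ge R_j(q)+\sum_{i\ne j}\xi_{ji}\Delta_i.$$
Therefore
$$U_j(p)-U_j(q_j,p_{-j})\le R_j(p)-R_j(q)-c_j(p_j-q_j)-\pi_j\Delta_j-\sum_{i\ne j}\xi_{ji}\Delta_i.$$
Multiply by $w_j$ and sum. The coefficient of $\Delta_i$ is $-w_i\pi_i-\sum_{j\ne i}w_j\xi_{ji}$, which vanishes by (1). This proves (3).

At a coarse correlated equilibrium, each bracket in (3) has nonnegative expectation. This gives part 1.

Now let $q$ be optimal. Part 1 forces $W(p)=W(q)$ almost surely. Taking $p=(p_j,q_{-j})$ in (3) leaves only the $j$th bracket and shows that it is nonpositive. This gives part 2.

For part 3, the expected brackets are nonnegative and have nonpositive weighted sum, so each is zero. If $\mathbb P(p_j\ne q_j)>0$, strict concavity makes the deviation $\psi(p_j)=(p_j+q_j)/2$ strictly profitable. Hence $p=q$ almost surely. ∎

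### A.2. Mistuned prices: proof of Theorem 2

Let $p$ be a correlated equilibrium at the prices $\kappa$. Fix $j$ and put
$$\Delta=q_j-p_j,\qquad D=\frac{g_{jj}}{I_j(p)+g_{jj}p_j},\qquad s=\frac{\kappa_j^*}{\kappa_j}.$$
Expectations below are over both the state and $p$.

The deviation $p_j\mapsto p_j+t\Delta$ is unprofitable for $t\in[0,1]$. Differentiating at $t=0$, with $g_{jj}/\sigma^2$ as an integrable bound on the marginal rate, gives $\mathbb E[D\Delta]\le\kappa_j\mathbb E\Delta$. Since $\log u\le su-1-\log s$ for $u>0$,
$$
\begin{aligned}
\mathbb E\big[R_j(q_j,p_{-j})-R_j(p)\big]&=\mathbb E\log(1+D\Delta)\\
&\le d(s)+s\,\mathbb E[D\Delta]\le d(s)+\kappa_j^*\mathbb E\Delta.
\end{aligned}
$$
Thus the $j$th bracket in (3), evaluated with the prices $\kappa^*$, has expectation at least $-d(s)$. Summing proves the bound.

For equality, take zero cross gains and constant direct gains with $\sigma^2/g_{jj}<\min(1/c_j,1/\kappa_j)$. Take $\mathcal A_j=[0,P]$ with $P$ large. Then $\kappa_j^*=c_j$, $q_j=1/c_j-\sigma^2/g_{jj}$ and $p_j=1/\kappa_j-\sigma^2/g_{jj}$. The loss on link $j$ is exactly $w_jd(c_j/\kappa_j)$. ∎

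### A.3. Global convergence: proof of Theorem 3

We follow the ODE method for projected recursions [18]. The next lemma is a discrete form of the Lipschitz property of reflection in an interval.

**Lemma 1.** *Let $x_{k+1}=\operatorname{proj}_{[P+b,Q-b]}(x_k+u_k)$ and $y_{k+1}=\operatorname{proj}_{[P,Q]}(y_k+v_k)$, where $b\ge0$ and $x_n=y_n\in[P+b,Q-b]$. For $m>n$,*
$$|x_m-y_m|\le b+\max_{n\le l<m}\Big|\sum_{k=l}^{m-1}(u_k-v_k)\Big|.$$

*Proof.* Suppose $x_m-y_m>b$, and let $l<m$ be the last index with $x_l-y_l\le b$. For $l<k\le m$ we have $x_k>P+b$ and $y_k<Q$. Hence $x_k\le x_{k-1}+u_{k-1}$ and $y_k\ge y_{k-1}+v_{k-1}$. Subtract and sum. The case $y_m-x_m>b$ is symmetric. ∎

Taking $b=0$ and $v_k=0$ shows that the oscillation of a projected sequence is bounded by the partial sums of its inputs.

Write
$$x_k=\hat p_k,\qquad s_{j,k}=\sin(\Omega_j\hat k+\phi_j),\qquad F_j=\partial_jU_j,\qquad\eta=zb^2/2,$$
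and let $u_{j,k}=\lambda_kzb\,s_{j,k}\tilde r_{j,k}$. The *length* of an integer interval $J$ is $\lambda(J)=\sum_{k\in J}\lambda_k$. Constants $C$ do not depend on $z$ or $b$. Terms $o(1)$ vanish almost surely as $\min J\to\infty$, for fixed $z,b$, uniformly over intervals of length at most $2/\eta$.

**First step: the noise.** We claim that
$$\sum_{k\in J}\lambda_ks_{j,k}\big(\tilde r_{j,k}-U_j(p_k)\big)=o(1).\tag{4}$$
Under A3(a), the summands are the increments of a martingale bounded in $L^2$, which converges almost surely.

Under A3(b), Birkhoff's theorem and summation by parts give
$$\sum_{k\in J}\lambda_k\big(Z(G_k)-\mathbb EZ\big)=o(1)$$
for every integrable function $Z$ of the state. Fix $\delta\in(0,1)$. Apply this to the supremum norms and Lipschitz constants of the realized payoffs, and to their values on a finite $\delta$-net of $\mathcal A$.

Cut $J$ into $O(1/(\eta\delta))$ pieces of length at most $\delta$. On each piece, $s_k$ and $p_k$ vary by $O(\delta)+o(1)$. Freeze $s_k$ and replace $p_k$ by one net point. The frozen sum is $o(1)$, and the replacement costs $O(\delta^2)+o(1)$. Summing over pieces and letting $\delta\to0$ along a sequence proves (4).

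**Second step: averaging.** Taylor's formula gives
$$
\begin{aligned}
zb\,s_{j,k}U_j(p_k)-\eta F_j(x_k)={}&zb\,s_{j,k}U_j(x_k)\\
&+zb^2\sum_i\big(s_{j,k}s_{i,k}-\tfrac12\mathbf 1_{i=j}\big)\partial_iU_j(x_k)+O(zb^3).
\end{aligned}
$$
The frequencies are positive and distinct. Apart from the remainder, the right side is therefore a finite sum of terms $\cos(\omega\hat k+\theta)H(x_k)$ with coefficients $O(zb)$, where $\omega\ne0$ and $H\in C^1(\mathcal A)$.

For one such term, cut $J$ into pieces of length $2\pi/|\omega|+o(1)$ and one shorter piece. On a full piece, the Riemann sum $\sum\lambda_k\cos(\omega\hat k+\theta)$ is $o(1)$. By Lemma 1 and (4), $x_k$ varies there by at most $Czb+o(1)$. Hence
$$\Big|\sum_{k\in J}\lambda_k\cos(\omega\hat k+\theta)H(x_k)\Big|\le C\big(1+zb\,\lambda(J)\big)+o(1).$$
Using (4) and $\lambda(J)\le4/(zb^2)$, we obtain
$$
\begin{aligned}
\Big\Vert\sum_{k\in J}\big(u_k-\eta\lambda_kF(x_k)\big)\Big\Vert&\le C\big(zb+(z^2b^2+zb^3)\lambda(J)\big)+o(1)\\
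&\le C(z+b)+o(1).
\end{aligned}\tag{5}
$$

**Third step: comparison with gradient play.** Divide time into consecutive windows $[n,n')$, each ending as soon as its length reaches $1/\eta$. On a window, set $y_n=x_n$ and
$$y_{k+1}=\operatorname{proj}_{\mathcal A}\big(y_k+\eta\lambda_kF(y_k)\big).$$
For $n\le m\le n'$, Lemma 1, (5) and the Lipschitz continuity of $F$ give
$$\Vert x_m-y_m\Vert\le C(z+b)+o(1)+C\sum_{k=n}^{m-1}\eta\lambda_k\Vert x_k-y_k\Vert.$$
By the discrete Gronwall inequality,
$$\max_{n\le m\le n'}\Vert x_m-y_m\Vert\le C(z+b)+o(1).\tag{6}$$

**Fourth step: stability.** By A2,
$$F_j(y)(y_j-q_j)\le U_j(y)-U_j(q_j,y_{-j})-\tfrac\mu2(y_j-q_j)^2.$$
Projection onto $\mathcal A$ is nonexpansive in each coordinate. Together with (3), this yields
$$\Vert y_{k+1}-q\Vert^2\le(1-\mu\eta\lambda_k)\Vert y_k-q\Vert^2+2\eta\lambda_k\big(W(y_k)-W(q)\big)+C\lambda_k^2.\tag{7}$$
Sum (7) over a window. Since $W$ is Lipschitz and $\mathcal A$ is bounded, (6) gives
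$$2\eta\sum_{k=n}^{n'-1}\lambda_k\big(W(q)-W(p_k)\big)\le\Vert x_n-q\Vert^2-\Vert x_{n'}-q\Vert^2+C(z+b)+o(1).$$
The squared distances telescope over windows, which proves the first assertion.

If $q$ is optimal, the welfare term in (7) is nonpositive. Then (6) and (7) give
$$\Vert x_{n'}-q\Vert\le e^{-\mu/2}\Vert x_n-q\Vert+C(z+b)+o(1).$$
Within the window, the same bound holds with $1$ in place of $e^{-\mu/2}$. Iterating over windows and using $\Vert p_k-x_k\Vert\le Cb$ proves the second assertion. ∎

### A.4. Goodput and outage: proof of Theorem 4

**Part 1.** Absorb the scale of $g_{jj}$ into $f=f_j$. For $f(0)<u<\sup f$, the set $\{f>u\}$ is a half-line with an endpoint $\theta(u)\in(0,\infty)$. Since $X$ has no atoms,
$$\Phi(t):=\mathbb Ef(Xt^{-1/\alpha})=f(0)+\int_{f(0)}^{\sup f}\Psi\big(\theta(u)^\alpha t\big)\,du.$$
Thus $\Phi$ is bounded, convex and nonincreasing on $(0,\infty)$, and tends to $f(0)$ at infinity.

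By independence, $R_j(p)=\mathbb E\Phi(I_j^\alpha/p_j^\alpha)$ when $p_j>0$, and $R_j=f(0)$ when $p_j=0$. Continuity follows by dominated convergence. With $x_i=p_i^\alpha$,
$$I_j^\alpha=\Big((\sigma^{2\alpha})^{1/\alpha}+\sum_{i\ne j}(g_{ij}^\alpha x_i)^{1/\alpha}\Big)^\alpha.$$
This is concave in $x$ by the reverse Minkowski inequality, because $1/\alpha\le1$. A convex nonincreasing function of a concave function is convex. Hence A1 holds and Theorem 1 applies.

Subgradients exist in the interior of the orthant, so prices are finite if no node is silent. Now let $\alpha=1$ and let the cross gains be integrable. If $q_j>0$, then $\Phi$ is Lipschitz on $[\sigma^2/q_j,\infty)$, so $R_j(q_j,\cdot)$ is Lipschitz. If $q_j=0$, it is constant. In both cases subgradients also exist on the boundary.

**Part 2.** Choose $0<t_0<t_*<t_1$ such that $\Psi(t_*)$ lies strictly above the chord over $[t_0,t_1]$. Monotonicity forces $\Psi(t_0)>\Psi(t_1)$. Put
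$$w=\frac{t_1-t_0}{\Psi(t_0)-\Psi(t_1)},\qquad h(t)=t+w\Psi(t).$$
Then $h(t_0)=h(t_1)<h(t_*)$. By continuity there is a compact interval $K\subset(t_0,t_1)$ with $\sup_{[t_0,t_1]\setminus K}h<h(t_*)$.

Let $\delta>0$ be small, $M$ large, and $\beta=\alpha(1+\delta)$. Let $X_1,X_2$ be independent copies of $X$. Define the network by
$$\sigma^2=\delta,\quad g_{11}=\delta X_1,\quad g_{22}=X_2,\quad g_{12}=1,\quad g_{21}=0,$$
$$f_1(\gamma)=\frac{\min(\gamma^\beta,M)}{\mathbb EX^\beta},\qquad f_2=\mathbf 1_{[1,\infty)}.$$
Take zero costs, weights $(1,w)$, $\mathcal A_1=[t_0^{1/\alpha},t_1^{1/\alpha}]$ and $\mathcal A_2=[0,1]$.

Write $t=p_1^\alpha$. The reward $R_1$ is a function $r_M(t)$, which converges uniformly on $[t_0,t_1]$ to $t^{1+\delta}$ as $M\to\infty$. Also
$$\max_{p_2}W=r_M(t)+w\Psi\big((\delta+t^{1/\alpha})^\alpha\big).$$
Choosing first $\delta$ small and then $M$ large makes this uniformly close to $h$. Every optimal profile then has $t\in K$.

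On $K$, the strictly convex function $t^{1+\delta}$ lies below its chord over $[t_0,t_1]$ by a positive margin. After enlarging $M$, the same is true of $r_M$. For any $\pi_1$, the payoff $r_M(t)-\pi_1t$ at a point of $K$ is therefore smaller than its value at one of the endpoints. No optimal profile is an equilibrium. ∎

## Appendix B. Conditions for the Examples

### B.1. Shannon networks

For $x\ge0$, the map $y\mapsto\log(1+x/y)$ has second derivative $y^{-2}-(x+y)^{-2}\ge0$. Since $I_j$ is affine in $p_{-j}$, the convexity in A1 holds.

On $\mathcal A$, the realized rate and its first derivatives are bounded by $C\sum_ig_{ij}$. Its second derivatives are bounded by $C\sum_ig_{ij}^2$. This gives continuity, the $C^2$ property and the integrability conditions in A3. Finally,
$$\partial_j^2U_j=-\mathbb E\frac{g_{jj}^2}{(I_j+g_{jj}p_j)^2}$$
is continuous and negative on the compact set $\mathcal A$. Hence A2 holds, with $\mu$ independent of the prices.

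### B.2. Proof of Proposition 1

Take $\sigma^2=1$, $\mathcal A_j=[0,1]$, $g_{jj}=X_j/n_j$ and $g_{ij}=\rho Y_j/n_j$. The variables $X_j,Y_j$ are independent unit exponentials. For two such variables $X,Y$, put
$$F_n(p,t)=\mathbb E\frac X{n+pX+\rho tY}.$$
For $n>0$, the best response $B_n(t)$ to the power $t$ is $0$ if $F_n(0,t)\le1$. Otherwise it is the root $p\in(0,1)$ of $F_n(p,t)=1$. It is continuous and nonincreasing in $t$. Pure equilibria correspond to fixed points of $T=B_{n_1}\circ B_{n_2}$.

Since $\mathbb E[1/Y]=\infty$, there is $\nu>0$ with $F_\nu(0,1)=1$. Both partial derivatives of $F_\nu$ at $(0,1)$ are finite and negative. Hence, for some $L>1$,
$$F_\nu(t,1-Lt)>1\qquad\text{for all small }t>0.$$
On the other hand, for $0<p\le1$,
$$pF_0(p,t)=1-\rho t\,\mathbb E\frac Y{pX+\rho tY}\le1-\rho t\,\mathbb E\frac Y{X+\rho tY}.$$
The last expectation diverges as $t\downarrow0$, because $\mathbb E[1/X]=\infty$. Thus $F_0(1-Lt,t)<1$ for small $t$. Fix $t\in(0,1/L)$ with both properties.

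Choose $n_1>\nu$ so close to $\nu$ that $F_{n_1}(t,1-Lt)>1$. For every $n_2>0$ we have $B_{n_2}(t)\le1-Lt$, and so $T(t)>t$. This gives a fixed point in $(t,1]$.

Next, $F_{n_1}(0,1)<1$ and $B_{n_2}(0)\to1$ as $n_2\to0$. For small $n_2$, the map $T$ therefore vanishes near $0$. This gives the fixed point $0$, and also a largest fixed point $t'$ in $(0,t)$.

We have $T(u)>u$ on $(t',t]$. It follows that $B_{n_2}(t')>0$, since otherwise $T$ would be constant on $[t',1]$. The equilibrium at $t'$ is thus interior, $T$ is differentiable there, and $T'(t')\ge1$. This derivative is the product of the two ratios $|\partial_i\partial_jU_j|/|\partial_j^2U_j|$, so strict diagonal dominance fails.

Finally, let $n_2\to0$ with $n_1$ and $t$ fixed. At the equilibrium with $p_1=0$, the rate $R_2$ tends to infinity. At the equilibrium with $p_1>t$,
$$R_1+R_2\le\log(1+1/n_1)+\mathbb E\log\Big(1+\frac X{\rho tY}\Big)<\infty$$
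uniformly in $n_2$. The costs are bounded, so the welfare gap diverges. ∎
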